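\documentclass[11pt]{amsart}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\ud}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
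\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Optimal regularity in a stopper vs.\ singular-controller game]{Optimal regularity of the value function and of the free-boundaries in a stopper vs.\ singular-controller game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{free-boundary problems, zero-sum games, singular control, optimal stopping, optimal regularity}

\begin{document}

\begin{abstract}
We consider a finite-horizon zero-sum game between a stopper and a singular-controller, on the line or on the half-line, with convex drift and convex non-decreasing running payoff. Bovo and Milazzo proved that the value $v$ is $C^1$ before the terminal time and that $v_x$ is $C^1$ away from the stopping boundary. They assume, among other things, that the volatility is constant or linear and that the data are monotone in time. We prove the same conclusions, with $v\in C^1$ up to the terminal time, for every positive, locally $C^{1,1}$ volatility of linear growth and for data that are only locally Lipschitz in time.

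Under an additional cone condition on the data, which their hypotheses imply, we find the optimal regularity before the terminal time. The value, net of the stopping payoff, is locally $C^{1,1}$ jointly in time and space, and $v_{xx}$ has a non-zero jump at every point of the stopping boundary. Both free-boundaries are locally $C^{1,1/2}$ as long as they lie inside the state space. The exponent $1/2$ cannot be improved.
\end{abstract}

\maketitle

\section{Introduction}

In a stopper vs.\ singular-controller game one player moves a diffusion, at a cost proportional to the displacement, and the other chooses when the game ends. Games of this type with infinite horizon were solved in \cite{HSZ}. With a finite horizon $T$, the value $v$ solves a parabolic variational inequality with an obstacle and a gradient constraint. This was proved in \cite{BDI} on the whole space and in \cite{BDh} on the half-line. For a class of convex one-dimensional games, Bovo and De Angelis \cite{BDs} constructed a saddle point from two curves $a<b$: the stopper ends the game below $a$, and the controller reflects the state at $b$.

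The closest work to ours is by Bovo and Milazzo \cite{BM}. Their main result \cite[Th.\ 3.8]{BM} states that $v$ is $C^1$ for $t<T$ and that $v_{xx}$ and $v_{tx}$ are continuous away from $a$. It leaves open whether these two derivatives do jump at $a$, and the boundaries are only known there to be continuous and monotone. The proof is probabilistic. It requires a constant or linear volatility, data that are monotone in time, a differentiable transition density for an auxiliary diffusion, and three non-degeneracy conditions.

We improve that theorem in two ways (Theorem \ref{thm:main}). First, we remove all the requirements just listed, and we extend the $C^1$ regularity of $v$ to $t=T$. We keep the convexity and monotonicity of the data in space, and the dynamics remains one-dimensional and time-homogeneous. In this generality the boundaries can be discontinuous.

Second, we identify the optimal regularity for $t<T$ under a cone condition (Assumption \ref{ass:cone}), which holds in the setting of \cite{BM}. If $g$ denotes the stopping payoff, then all second derivatives of $v-g$ are locally bounded, including the second derivative in time. Up to the boundary of the continuation region, $v_{xx}$ is locally Lipschitz and $v_{tx}$ is locally Lipschitz for the parabolic distance. Both boundaries are locally $C^{1,1/2}$ while they lie inside the state space, and $v_{xx}$ and $v_{xxx}$ have non-zero jumps at every point of $a$ and $b$, respectively. Under the hypotheses of \cite{BM} the jump of $v_{tx}$ at $a$ never vanishes either (Corollary \ref{cor:strict}), and even under those hypotheses the exponent $1/2$ is sharp (Proposition \ref{prop:sharp}).

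Our proofs are analytic, and several of their ingredients have a history. Convexity of $v$ is obtained from a concavity maximum principle in the spirit of \cite{Kor,ALL}. That the volatility plays no role in one dimension is familiar from option pricing \cite{Hob}. The passage from a gradient constraint to an obstacle problem for the derivative is used in \cite{SS,DY} and, for elliptic problems, by Chen and Qian \cite{CQ}, who prove $W^{3,p}$ regularity and the failure of $C^3$ regularity. Our Lipschitz bound for the boundaries is an $L^2$ variant of the directional monotonicity argument of \cite{Caf,CPS}. It does not need the continuity of the time derivative, which for general one-dimensional obstacle problems is established in \cite{BDM} only at almost every time.

For a single obstacle problem, the step from a Lipschitz to a differentiable boundary is also well studied; see \cite{DL} for a probabilistic approach and \cite{TL} for one based on boundary Harnack inequalities. Regularity $C^{1,\gamma}$ for every $\gamma<1/2$ is obtained for other control problems in \cite{HJK,Pairs}, and the bootstrap for smooth data goes back to \cite{Sch}. We are not aware of earlier proofs of the endpoint $\gamma=1/2$ and of its sharpness, nor of differentiability results for the boundaries of the present game.

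Section \ref{sec:setting} contains the assumptions, and Section \ref{sec:main} the results we quote and the main theorem. In Section \ref{sec:convex} we prove convexity and reduce the game to two obstacle problems. Section \ref{sec:C1} gives the $C^1$ regularity and Section \ref{sec:opt} the optimal regularity. Section \ref{sec:sharp} contains two examples.

\section{Problem formulation and assumptions}\label{sec:setting}

Let $\cO=\R$ or $\cO=(0,\infty)$, and fix $T>0$, $r\ge0$ and $\alpha_0>0$. Given a Brownian motion $W$ and $(t,x)\in[0,T]\times\cO$, the controlled state is
\[
X_s=x+\int_0^s\mu(X_q)\,\ud q+\int_0^s\sigma(X_q)\,\ud W_q+\nu_s .
\]
The control $\nu$ is adapted and c\`adl\`ag, with $\nu_{0-}=0$ and square integrable total variation $|\nu|$. On the half-line it may not take $X$ strictly below zero. The stopper chooses a stopping time $\tau\le T-t$. With $\tau'$ the minimum of $\tau$ and of the exit time of $X$ from $\cO$, the stopper maximises and the controller minimises
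\[
\E\Big[\e^{-r\tau'}g(t+\tau')+\int_0^{\tau'}\e^{-rs}h(t+s,X_s)\,\ud s+\int_{[0,\tau']}\e^{-rs}\alpha_0\,\ud|\nu|_s\Big].
\]
The game has a value if the order of the two optimisations is irrelevant.

We write $\cL=\frac12\sigma^2\partial_{xx}+\mu\partial_x$ and
\[
\cP_a=\partial_t+\cL-r,\qquad
\cP_b=\partial_t+\tfrac12\sigma^2\partial_{xx}+(\mu+\sigma\sigma_x)\partial_x+\mu_x-r,
\]
so that $\partial_x\cP_a=\cP_b\partial_x$. The two boundaries are governed by the functions
\[
\Theta(t,x)=\dot g(t)-rg(t)+h(t,x),\qquad H(t,x)=h_x(t,x)+\alpha_0(\mu_x(x)-r).
\]

\begin{assumption}[\bf Dynamics]\label{ass:dyn}
The functions $\mu,\sigma\in C(\overline\cO)$ have linear growth, and have locally Lipschitz first derivatives on $\cO$. Moreover $\sigma>0$ on $\cO$ and $\mu$ is convex. If $\cO=(0,\infty)$, then $\mu(0)=0$.
\end{assumption}

\begin{assumption}[\bf Payoff]\label{ass:pay}
We have $g\in C^1([0,T])$, $h\in C([0,T]\times\overline\cO)$ and:
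\begin{itemize}
\item[i)] $\Theta$ and $h_x$ are locally Lipschitz on $[0,T]\times\cO$;
\item[ii)] $x\mapsto h(t,x)$ is convex and non-decreasing for every $t$;
\item[iii)] $\Theta\ge-K_1$ for some $K_1>0$, and $\sup_x\Theta(t,x)>0$ for every $t<T$;
\item[iv)] if $\cO=(0,\infty)$, then $\Theta(t,0)<0$ for every $t$.
\end{itemize}
\end{assumption}

These two assumptions are in force throughout. They make $\Theta$ and $H$ locally Lipschitz and non-decreasing in $x$. The next assumption is used only where stated.

\begin{assumption}[\bf Cone condition]\label{ass:cone}
For every $(t,x)\in[0,T)\times\cO$ there is $K\ge0$ such that, for all small $s\ge0$:
\begin{itemize}
\item[i)] if $\Theta(t,x)=0$, then $\Theta(t+s,x+Ks)\ge0$;
\item[ii)] if $H(t,x)=0$, then $H(t+s,x-Ks)\le0$.
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:compare}
Condition i) holds if $h_x>0$ on $\{\Theta=0\}$. On the half-line this is automatic, by convexity and $\Theta(t,0)<0$. Condition ii) holds if $h_x$ is non-increasing in time, or if $H_x$ is bounded away from zero near each zero of $H$. Both hold if $\Theta$ does not depend on time.

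In particular, Assumptions 2.2 and 2.4 of \cite{BM} imply our Assumptions \ref{ass:dyn}, \ref{ass:pay} and \ref{ass:cone}(ii), and Assumption 3.2(i) of \cite{BM} implies \ref{ass:cone}(i). We have no counterpart of their Assumptions 3.2(ii), 3.2(iii) and 3.4. Their hypothesis $b>\inf\cO$ is proved in Lemma \ref{lem:ab}.
\end{remark}

We put $D=[0,T)\times\cO$. Neighbourhoods, interiors and closures of subsets of $D$ are relative to $D$. As usual $W^{1,2;p}$ is the Sobolev space with one time derivative and two space derivatives in $L^p$, and we set $\cW(A)=\bigcap_{p<\infty}W^{1,2;p}_{\ell oc}(A)$. If $\phi\in\cW$, then $\phi_x$ is locally H\"older continuous, and $\phi$ is locally H\"older continuous in time with any exponent below one. The parabolic distance is $|t-t'|^{1/2}+|x-x'|$. Unless it is mentioned, the word Lipschitz and the classes $C^{1,1}$ and $C^{1,1/2}$ refer to the Euclidean distance. We use the cylinders
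\begin{align*}
Q_\rho(t_0,x_0)&=[t_0,t_0+\rho^2)\times(x_0-\rho,x_0+\rho),\\
B_\rho(t_0,x_0)&=\{(t,x):t\ge0,\ |t-t_0|<\rho^2,\ |x-x_0|<\rho\},
\end{align*}
and the time shift $\phi^\eps(t,x)=\phi(t+\eps,x)$. Differential inequalities are meant almost everywhere.

\section{Known results and the main theorem}\label{sec:main}

\subsection{The variational problem}

\begin{definition}\label{def:sol}
A function $v\in C([0,T]\times\overline\cO)\cap\cW(D)$ solves the variational problem if $u\coloneqq v-g$ satisfies $u\ge0$, $|u_x|\le\alpha_0$, $u(T,\cdot)=0$, $u(\cdot,0)=0$ when $\cO=(0,\infty)$, and
\begin{equation}\label{eq:VI}
\begin{aligned}
\cP_au+\Theta&\ge0\quad\text{on }\cC\coloneqq\{(t,x)\in D:u(t,x)>0\},\\
\cP_au+\Theta&\le0\quad\text{on }\cI\coloneqq\{(t,x)\in D:|u_x(t,x)|<\alpha_0\}.
\end{aligned}
\end{equation}
\end{definition}

\begin{proposition}[{\cite[Th.\ 3.3]{BDI}, \cite[Th.\ 2.4]{BDh}}]\label{prop:value}
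Suppose in addition that $\Theta(t,x)\le C(1+x^2)$ and $\Theta(t,x)-\Theta(s,x)\le C(t-s)$ for $s<t$. If $\cO=(0,\infty)$, suppose also that $\mu$ and $\sigma$ are Lipschitz, that $\Theta$ and $h_x$ are locally H\"older continuous on $[0,T]\times[0,\infty)$, and that $\sup_x\Theta(T,x)>0$. Then the game has a value, and the value solves the variational problem.
\end{proposition}

The cited theorems are stated for non-negative payoffs. One applies them to $\tilde h=\Theta+K_1$ and $\tilde g(t)=K_1\int_0^{T-t}\e^{-rs}\ud s$, which changes neither $\Theta$ nor $v-g$. The value also solves the variational problem in the setting of \cite{BM}; see \cite[Sec.\ 3.1]{BM}.

From now on $v$ is any solution of the variational problem. The stopping set is $\cS=D\setminus\cC$ and the action set is $\cM=D\setminus\cI$. For $t<T$ let
\[
a(t)=\inf\{x\in\cO:u(t,x)>0\},\qquad b(t)=\sup\{x\in\cO:v_x(t,x)<\alpha_0\},
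\]
and let $J_a=\{t<T:a(t)\in\cO\}$ and $J_b=\{t<T:b(t)\in\cO\}$.

\subsection{Linear parabolic equations}
Let $P=\partial_t+A\partial_{xx}+\beta\partial_x+c$, where $A=A(x)$ is of class $C^{1,1}$, $\beta$ and $c$ are measurable, $\Lambda^{-1}\le A\le\Lambda$ and $|\beta|,|c|\le\Lambda$. We use the following classical facts; see \cite[Chs.\ III--IV]{LSU} and \cite[Chs.\ II, IV, VI, VII]{Lie}. Since $P$ runs backward in time, they hold up to and including $t=0$.

\begin{itemize}
\item[(L1)] The weak maximum principle, the strong maximum principle and Hopf's lemma hold in $\cW$. The second one says that if $\phi\ge0$, $P\phi\le0$ and $\phi$ vanishes at a point, then it vanishes along every path in the domain that starts there and has non-decreasing time coordinate. In particular, if $\phi\ge0$ and $P\phi<0$, then $\phi$ has no zeros.
\item[(L2)] The interior $L^p$ and Schauder estimates hold. Suppose that $\phi\in\cW$ in a rectangle, $P\phi$ is bounded, and $\phi$ vanishes continuously on an open piece of a lateral side or of the terminal side. Then $\phi$ is in every $W^{1,2;p}$ up to that piece, and the Schauder estimates hold up to it when the coefficients and $P\phi$ are H\"older continuous.
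\item[(L3)] If $\phi$ is continuous, $\phi_x\in L^2_{\ell oc}$, and the distribution $P\phi$ is a locally bounded function, then $\phi\in\cW$.
\end{itemize}

Let $\Xi_\delta$ be smooth and convex, with $\Xi_\delta=0$ on $(-\infty,\delta]$ and $\Xi_\delta'=1$ on $[2\delta,\infty)$. If $\phi$ is continuous and belongs to $\cW(\{\phi>0\})$, then $\Xi_\delta(\phi)\in\cW$ and the chain rule gives
\begin{equation}\label{eq:kato}
P\,\Xi_\delta(\phi)\ge\Xi_\delta'(\phi)P\phi-2\Lambda\delta .
\end{equation}

\begin{lemma}\label{lem:tool}
Let $\rho\le1$ and $Q=Q_\rho(t_0,x_0)$. Let $\phi\in C(\overline Q)\cap\cW(Q\cap\{\phi>0\})$, and put $m=(|Q|^{-1}\int_Q(\phi^+)^2)^{1/2}$. There is $C=C(\Lambda)$ such that:
\begin{itemize}
\item[a)] if $P\phi\ge-L$ on $\{\phi>0\}$, with $L\ge0$, then $\phi(t_0,x_0)\le C(m+L\rho^2)$;
\item[b)] if $P\phi\ge1$ on $\{\phi>0\}$ and $\phi(t_0,x_0)>0$, then $m\ge\rho^2/C$.
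\end{itemize}
\end{lemma}

\begin{proof}
For a), apply the local maximum principle for strong subsolutions \cite[Ch.\ VII]{Lie} to $\Xi_\delta(\phi)$, use \eqref{eq:kato} and let $\delta\to0$.

For b), let $\varphi=((x-x_0)^2+t-t_0)/(1+6\Lambda)$, so that $P\varphi\le1$ on $Q$. The function $\phi-\varphi$ is positive at $(t_0,x_0)$ and is a subsolution wherever it is positive. Hence it is positive at some point $(t_1,x_1)$ on the lateral or terminal sides of $Q_{\rho/2}(t_0,x_0)$. There $\phi\ge\rho^2/(4+24\Lambda)$. Now apply a), with $L=0$, on $Q_{\rho/2}(t_1,x_1)\subset Q$.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:dyn} and \ref{ass:pay} hold, and let $v$ solve the variational problem. For instance, $v$ may be the value of the game in the setting of Proposition \ref{prop:value} or of \cite{BM}. Then:
\begin{itemize}
\item[i)] $v\in C^1([0,T]\times\cO)$, with $v_t(T,\cdot)=\dot g(T)-\Theta^+(T,\cdot)$, and $v_x\in C^1(\cC\cup\inter(\cS))$.
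\end{itemize}
If Assumption \ref{ass:cone} holds as well, then:
\begin{itemize}
\item[ii)] $v-g\in C^{1,1}_{\ell oc}(D)$. The derivatives $v_{xx}$ and $v_{tx}$ extend continuously from $\cC$ to $\overline\cC$. There $v_{xx}$ is locally Lipschitz, and $v_{tx}$ is locally Lipschitz for the parabolic distance.
\item[iii)] The sets $J_a$ and $J_b$ are open in $[0,T)$, $a\in C^{1,1/2}_{\ell oc}(J_a)$ and $b\in C^{1,1/2}_{\ell oc}(J_b)$. For $t\in J_a$,
\begin{equation}\label{eq:jumpa}
v_{xx}(t,a(t)+)=-\frac{2\Theta(t,a(t))}{\sigma^2(a(t))}>0,\qquad v_{tx}(t,a(t)+)=-\dot a(t)\,v_{xx}(t,a(t)+),
\end{equation}
and for $t\in J_b$,
\begin{equation}\label{eq:jumpb}
v_{xxx}(t,b(t)-)=-\frac{2H(t,b(t))}{\sigma^2(b(t))}<0 .
\end{equation}
\item[iv)] If $\mu$, $\sigma$ and $\Theta$ are $C^\infty$, then $a\in C^\infty(J_a)$ and $b\in C^\infty(J_b)$.
\end{itemize}
\end{theorem}

Part i) is the content of Theorems \ref{thm:C1} and \ref{thm:T}. The other parts are proved in Section \ref{sec:opt}, together with the following corollary.

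\begin{corollary}\label{cor:strict}
Under the hypotheses of \cite[Th.\ 3.8]{BM}, the whole of Theorem \ref{thm:main} applies. In addition $\dot a>0$ on $J_a$ and $\dot b>0$ on $J_b$. Thus both $v_{xx}$ and $v_{tx}$ are discontinuous at $(t,a(t))$ for every $t\in J_a$.
\end{corollary}

\section{Convexity of $v$ and the obstacle problem for $v_x$}\label{sec:convex}

For constant or linear $\sigma$, the next statement is proved for the value of the game in \cite[Props.\ 3.1 and 3.5]{BDs}. The proof below works for any $\sigma$ because the test functions have zero second derivative at the contact points.

\begin{proposition}\label{prop:convex}
For every $t$, the map $x\mapsto v(t,x)$ is non-decreasing and convex.
\end{proposition}

\begin{proof}
By continuity it suffices to consider $0<t<T$. Let $\langle x\rangle=\sqrt{1+x^2}$. We use the weights
\[
(\psi,\chi)=(\langle x\rangle^2,\langle x\rangle)\ \text{ in Step 1},\qquad
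(\psi,\chi)=\big(0,\langle x\rangle+(x+\langle x\rangle)^2\big)\ \text{ in Step 2}.
\]
By linear growth of $\mu$ and $\sigma$, there is $N>0$ with $\cL\psi\le N\psi$ and $\cL\chi\le N\chi$ in both cases. For $\delta\in(0,1)$ and $0<\eps<\delta\alpha_0\e^{-NT}$ put
\[
\underline u=(1-\delta)u-\frac{\delta(K_1+1)T^2}{t}-\eps\e^{N(T-t)}\psi,\qquad
\overline u=u+\eps\e^{N(T-t)}\chi .
\]
By \eqref{eq:VI} and $\Theta\ge-K_1$, for $t>0$ we have
\begin{equation}\label{eq:subsuper}
\cP_a\underline u+\Theta\ge\delta\ \text{ on }\cC,\qquad\cP_a\overline u+\Theta\le0\ \text{ on }\cI .
\end{equation}
By the last assertion of (L1), a smooth function that touches $\underline u$ from above at a point of $\cC$ satisfies the first inequality at that point. Likewise, one that touches $\overline u$ from below at a point of $\cI$ satisfies the second.

\smallskip
\textbf{Step 1: monotonicity.} If it fails, then for small $\delta,\eps$ there is $m>0$ such that, for every $n$, the function
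\[
\Phi_n=\underline u(t,x)-\overline u(t_1,x_1)-n(t-t_1)^2,\qquad x\le x_1\text{ in }\overline\cO,
\]
takes a value at least $m$. Since $0\le u\le C(1+|x|)$, it attains its maximum. At the maximisers, $x$, $x_1$, $1/t$ and $n(t-t_1)^2$ are bounded uniformly in $n$, and $u(t,x)-u(t_1,x_1)\ge m$. For large $n$ it follows that $t,t_1\in(0,T)$, $(t,x)\in\cC$ and $x<x_1$. Then $\overline u_x(t_1,x_1)=0$, so $|u_x(t_1,x_1)|\le\eps\e^{NT}<\alpha_0$.

We may therefore test \eqref{eq:subsuper} at the two points with functions of time alone. With $q=2n(t-t_1)$ this gives
\[
q-r\underline u(t,x)+\Theta(t,x)\ge\delta,\qquad q-r\overline u(t_1,x_1)+\Theta(t_1,x_1)\le0 .
\]
Hence $\delta\le\Theta(t,x_1)-\Theta(t_1,x_1)$, which is false for large $n$.

\smallskip
\textbf{Step 2: convexity.} If it fails, then for small $\delta,\eps$ there is $m>0$ such that every
\[
\Phi_n=\underline u(t,x)-\sum_{i=1}^2\omega_i\overline u(t_i,x_i)-n\sum_{i=1}^2(t-t_i)^2
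\]
takes a value at least $m$. Here $x_1\le x_2$ lie in $\overline\cO$, $\omega_i\ge0$, $\omega_1+\omega_2=1$ and $x=\omega_1x_1+\omega_2x_2$.

We first show that the maximum is attained. On $\{\Phi_n\ge m\}$, Step 1 and the convexity of $\chi$ give
\[
\eps\chi(x)\le\eps\sum_i\omega_i\chi(x_i)\le u(t,x)\le C(1+x^+).
\]
So $x$, $\omega_i\chi(x_i)$, $1/t$ and $n(t-t_i)^2$ are bounded there, uniformly in $n$. Consider points of these sets along a sequence $n\to\infty$. We cannot have $\omega_1\to0$, because $m\le u(t,x)-\omega_2u(t_2,x)$ by Step 1. Hence $x_1$ is bounded. We cannot have $x-x_1\to0$, because $m\le u(t,x)-\sum_i\omega_iu(t_i,x_1)$. Since $x-x_1=\omega_2(x_2-x_1)$ and $\omega_2x_2^2$ is bounded, we cannot have $\omega_2\to0$ either. Hence $x_2$ is bounded. For large $n$, then, $\Phi_n$ has a maximiser in a fixed compact set, with $t,t_1,t_2\in(0,T)$, $x_1<x<x_2$ and $(t,x)\in\cC$.

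Let $\ell$ be the affine function with $\ell(x_i)=\overline u(t_i,x_i)$, let $\ell'$ be its slope, and put $q_i=2n(t-t_i)/\omega_i$. We regard the weights $\omega_i$ as functions of $(x_1,x,x_2)$. Varying $(t,x)$ alone, we find $\ell'=(1-\delta)u_x(t,x)\in[0,(1-\delta)\alpha_0]$ and
\begin{equation}\label{eq:mid}
\omega_1q_1+\omega_2q_2+\mu(x)\ell'-r\underline u(t,x)+\Theta(t,x)\ge\delta .
\end{equation}
Next we move $(t_i,x_i)$ alone to a nearby point $(s,y)$, and call $\omega_i(y)$ the new weight. The weighted average of $\ell$ at the two endpoints remains $\ell(x)$, so maximality gives
\[
\overline u(s,y)\ge\ell(y)+\frac{n(t-t_i)^2-n(t-s)^2}{\omega_i(y)},
\]
with equality at $(t_i,x_i)$. At that point the right-hand side has time derivative $q_i$, space derivative $\ell'$ and zero second space derivative. If $x_i\in\cO$, then $\chi'\ge-1$ gives $0\le u_x(t_i,x_i)\le\ell'+\eps\e^{NT}<\alpha_0$, and therefore
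\begin{equation}\label{eq:ends}
q_i+\mu(x_i)\ell'-r\overline u(t_i,x_i)+\Theta(t_i,x_i)\le0 .
\end{equation}
If $\cO=(0,\infty)$ and $x_1=0$, then \eqref{eq:ends} still holds, because $q_1=\overline u_t(t_1,0)\le0$, $\mu(0)=0$ and $\Theta(t_1,0)<0$.

We subtract the weighted average of \eqref{eq:ends} from \eqref{eq:mid}. Since $\ell'\ge0$, $\Phi_n>0$, and $\mu$ and $\Theta(t,\cdot)$ are convex, we get $\delta\le\sum_i\omega_i(\Theta(t,x_i)-\Theta(t_i,x_i))$. This is false for large $n$.
\end{proof}

\begin{lemma}\label{lem:ab}
We have $\{\Theta>0\}\cap D\subset\cC$. For every $t<T$ we have $a(t)<\infty$, $b(t)>\inf\cO$ and $a(t)<b(t)$. Moreover $\cC=\{x>a(t)\}$ and $\cI=\{x<b(t)\}$ in $D$.
\end{lemma}

\begin{proof}
Since $u\ge0$, we have $u_x=0$ on $\cS$, so $\cS\subset\cI$. On $\cI\cap\{\Theta>0\}$ we have $\cP_au<0$, and hence $u>0$ by (L1). This proves the first claim, and $a(t)<\infty$ follows from Assumption \ref{ass:pay}(iii).

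Suppose that $u_x(t,\cdot)\equiv\alpha_0$. On $\R$ this contradicts $u\ge0$. On the half-line, the non-negative function $\phi=\alpha_0x-u$ vanishes at time $t$. Near $(t,x)$, with $x$ small, we have $u>0$ and so $\cP_a\phi\le\alpha_0(\mu-rx)+\Theta<0$. This contradicts (L1). Hence $b(t)>\inf\cO$. The remaining claims follow from Proposition \ref{prop:convex} and $\cS\subset\cI$.
\end{proof}

The next result contains the second-order smooth fit at $b$.

\begin{proposition}\label{prop:obst}
Let $z=\alpha_0-v_x$. Then $z\in\cW(\cC)$, and
\[
\cP_au=-\Theta\ind_{\{u>0\}}\le-\Theta\ \text{ on }\cI,\qquad
\cP_bz=H\ind_{\{z>0\}}\le H\ \text{ on }\cC .
\]
\end{proposition}

\begin{proof}
The statement for $u$ follows from \eqref{eq:VI}, because $\cP_au=0$ a.e.\ on $\{u=0\}$. Let $F=\cP_au+\Theta$. Then $\cP_bz=H-F_x$ in the sense of distributions. On $\cC\cap\cI$ we have $F=0$, so $\cP_bz=H$ and $z\in\cW(\cC\cap\cI)$ by (L3). Letting $\delta\to0$ in \eqref{eq:kato}, we obtain
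\begin{equation}\label{eq:katoz}
\cP_bz\ge H\ind_{\{z>0\}}\quad\text{on $\cC$, in the sense of distributions.}
\end{equation}

For $x<x'$, the function $t\mapsto u(t,x')-u(t,x)$ is constant on the set $\{t:b(t)\le x\}$. For a.e.\ $(x,x')$ it is absolutely continuous, so its derivative vanishes a.e.\ on that set. By Fubini's theorem, for a.e.\ $t\in J_b$ the function $u_t(t,\cdot)$ is a.e.\ constant on $(b(t),\infty)$. On this interval $u_x=\alpha_0$ and $u_{xx}=0$. Consequently
\[
F(t,x)=j(t)+\int_{b(t)}^xH(t,x')\,\ud x',\qquad x>b(t),
\]
for some number $j(t)$. Since $\cM\subset\cC$, we have $F\ge0$ there, and hence $j(t)\ge0$.

It follows that, for every test function $\varphi\ge0$ supported in $\cC\cap\{t>0\}$,
\[
\big\langle\cP_bz-H\ind_{\{z>0\}},\varphi\big\rangle=-\int_{J_b}j(t)\varphi(t,b(t))\,\ud t\le0 .
\]
Comparing with \eqref{eq:katoz}, we get $j=0$ a.e.\ and $\cP_bz=H\ind_{\{z>0\}}$. So $z\in\cW(\cC)$ by (L3). Finally, $F\ge0$ and $j=0$ give $H(t,b(t))\ge0$ for a.e.\ $t\in J_b$. As $H$ is non-decreasing in $x$, we have $H\ge0$ a.e.\ on $\cM$.
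\end{proof}

\section{Continuity of $v_t$ and $v_{tx}$}\label{sec:C1}

We treat the two boundaries together, with the following notation:
\[
\begin{array}{c|c|c|c|c|c|c}
&\text{domain}&y&U&f&\beta&c\\\hline
\text{case }a&\cI&\int^x1/\sigma&u&-\Theta&\mu/\sigma-\sigma_x/2&-r\\
\text{case }b&\cC&-\int^x1/\sigma&z&H&-\mu/\sigma-\sigma_x/2&\mu_x-r
\end{array}
\]
In the variables $(t,y)$, the operator $\cP_a$ or $\cP_b$ becomes
\[
P=\partial_t+\tfrac12\partial_{yy}+\beta(y)\partial_y+c(y).
\]
The functions $\beta$, $c$ and $f$ are locally Lipschitz, $U\in\cW$, and
\begin{equation}\label{eq:model}
U\ge0,\quad U_y\ge0,\quad PU=f\ind_{\{U>0\}}\le f,\quad f_y\le0,\quad f_y-c_yU\le0 .
\end{equation}
For the last inequality in case $b$, note that $f_y-c_yU=-\sigma(h_{xx}+\mu_{xx}v_x)$.

We call $(t_0,y_0)$ a \emph{front point} if it corresponds to $(t_0,a(t_0))$ with $t_0\in J_a$ in case $a$, or to $(t_0,b(t_0))$ with $t_0\in J_b$ in case $b$. Then $U(t_0,y)>0$ exactly when $y>y_0$. By Lemma \ref{lem:ab}, every zero of $U$ has the form $(t_0,y_1)$ with $y_1\le y_0$, for some front point $(t_0,y_0)$.

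Our arguments are local, and $L$ denotes a local Lipschitz constant for $f$ and $\beta$. Difference quotients and (L2) show that $U_t,U_y\in\cW(\{U>0\})$, with
\begin{equation}\label{eq:derivs}
PU_t=f_t,\qquad PU_y=f_y-c_yU-\beta_yU_y\le LU_y\qquad\text{on }\{U>0\}.
\end{equation}
Since the coefficients of $P$ do not depend on time, \eqref{eq:model} also gives
\begin{equation}\label{eq:dq}
P(U-U^\eps)\ge-L\eps\ \text{ on }\{U>0\},\qquad P(U^\eps-U)\ge-L\eps\ \text{ on }\{U^\eps>0\}.
\end{equation}
In particular,
\begin{equation}\label{eq:absdq}
\phi_\eps\coloneqq|U^\eps-U|/\eps\quad\text{satisfies}\quad P\phi_\eps\ge-L\ \text{ on }\{\phi_\eps>0\}.
\end{equation}
By (L1) and $PU\le f$, we have $f\ge0$ at every zero of $U$. So at a front point either $f>0$ or $f=0$. We consider the two cases in turn.

\begin{proposition}\label{prop:lip}
Let $(t_0,y_0)$ be a front point with $f(t_0,y_0)>0$. There is $K>0$ such that $|U_t|\le KU_y$ near $(t_0,y_0)$. Moreover, there is a Lipschitz function $d$, with $d(t_0)=y_0$, such that $\{U>0\}=\{y>d(t)\}$ near that point.
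\end{proposition}

\begin{proof}
Choose $y_1>y_0$ with $U_y(t_0,y_1)>0$. For $t$ close to $t_0$, both $U(t,y_1)$ and $U_y(t,y_1)$ are positive. The set $\{U(t,\cdot)>0\}$ is an interval, so \eqref{eq:derivs} and the strong maximum principle give $U_y(t,\cdot)>0$ on all of it. We can thus fix $\rho\le1$ and $\kappa>0$ such that, on $B_{3\rho}=B_{3\rho}(t_0,y_0)$, we have $f\ge\kappa$, and $U_y>0$ wherever $U>0$.

For $K>0$ let
\[
Z=\frac{L+1}{\kappa}\,U-K\e^{-Lt}U_y .
\]
This function is continuous and vanishes on $\{U=0\}$. By \eqref{eq:derivs}, $PZ\ge L+1$ on $B_{3\rho}\cap\{U>0\}$. For small $\eps>0$ consider, on $B_{2\rho}$,
\[
\psi_1=\frac{U-U^\eps}{\eps}+Z,\qquad\psi_2=\frac{U^\eps-U}{\eps}+Z^\eps .
\]
We have $\{\psi_1>0\}\subset\{U>0\}$ and $\{\psi_2>0\}\subset\{U^\eps>0\}$. Hence \eqref{eq:dq} gives $P\psi_i\ge1$ on $\{\psi_i>0\}$. Furthermore,
\[
\limsup_{\eps\to0}\|\psi_i^+\|_{L^2(B_{2\rho})}\le\big\|(|U_t|+Z)^+\big\|_{L^2(B_{2\rho})}.
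\]
The right-hand side tends to zero as $K\to\infty$, by dominated convergence. Indeed $Z\downarrow-\infty$ on $\{U>0\}$, while $U_t=Z=0$ a.e.\ on $\{U=0\}$.

Fix $K$ large. Lemma \ref{lem:tool}(b), applied on $Q_\rho(t,y)$ for each $(t,y)\in B_\rho$, shows that $\psi_i\le0$ on $B_\rho$ for all small $\eps$. Letting $\eps\to0$ gives $|U_t|\le-Z\le KU_y$ on $B_\rho$. It follows that $U(t',y')\ge U(t,y)$ for points of $B_\rho$ with $y'-y\ge K|t'-t|$. This yields the function $d$.
\end{proof}

\begin{proposition}\label{prop:deg}
Suppose that $U(t_0,y_1)=f(t_0,y_1)=0$, and let $B_\rho=B_\rho(t_0,y_1)$. There is $C>0$ such that, for all small $\rho$, we have $U\le C\rho^3$ on $B_\rho$ and $|U_t|\le C\rho$ on $B_\rho\cap\{U>0\}$.
\end{proposition}

\begin{proof}
Fix a small $\rho_0$. For $\rho\le\rho_0$ we have $|PU|\le|f|\le C\rho$ on $B_\rho$. Suppose that $S(\rho)=\rho^{-3}\sup_{B_\rho}U$ is unbounded, and let $\rho_n$ maximise $S$ on $[1/n,\rho_0]$. Then $\rho_n\to0$ and $S(\rho_n)\to\infty$. Put
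\[
V_n(t,y)=\frac{U(t_0+\rho_n^2t,\,y_1+\rho_ny)}{\rho_n^3S(\rho_n)} .
\]
This function vanishes at the origin and has supremum $1$ on the rescaled copy of $B_{\rho_n}$. For $1\le N\le\rho_0/\rho_n$, on the rescaled copy of $B_{N\rho_n}$ we have
\[
0\le V_n\le N^3,\qquad\big|(\partial_t+\tfrac12\partial_{yy}+\rho_n\beta\partial_y+\rho_n^2c)V_n\big|\le CN/S(\rho_n).
\]
By the $L^p$ estimates, a subsequence converges locally uniformly to a non-zero function $V\ge0$ of polynomial growth, with $V_t+\frac12V_{yy}=0$ and $V(0,0)=0$. It is defined on $\R^2$ if $t_0>0$, and on $\{t\ge0\}$ if $t_0=0$. The strong maximum principle gives $V=0$ for $t\ge0$. Uniqueness for the Cauchy problem then gives $V=0$ for $t\le0$. This contradiction proves the first bound.

By the first bound and the rescaled interior $L^2$ estimate, the mean of $U_t^2$ over $B_{2\rho}$ is at most $C\rho^2$. For $(t,y)\in B_\rho\cap\{U>0\}$, apply Lemma \ref{lem:tool}(a) on $Q_\rho(t,y)$ to the function $\phi_\eps$ of \eqref{eq:absdq}. Letting $\eps\to0$ gives $|U_t(t,y)|\le C\rho$.
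\end{proof}

\begin{theorem}\label{thm:C1}
We have $v\in C^1(D)$ and $v_x\in C^1(\cC\cup\inter(\cS))$. Moreover $v_{tx}=v_{xx}=0$ on $\cM$.
\end{theorem}

\begin{proof}
We claim that $U$ is $C^1$ in both cases. The derivative $U_y$ is continuous. The weak derivative $U_t$ is continuous on $\{U>0\}$ and vanishes a.e.\ on $\{U=0\}$. So it is enough to show that $U_t\to0$ along points of $\{U>0\}$ that approach a zero $(t_0,y_1)$ of $U$. Let $(t_0,y_0)$ be the front point, so that $y_1\le y_0$.

\textbf{Case 1:} $f(t_0,y_0)>0$. If $y_1=y_0$, we use $|U_t|\le KU_y$ from Proposition \ref{prop:lip}. If $y_1<y_0$, then $U$ vanishes near $(t_0,y_1)$, because $d$ is continuous and $U_y\ge0$.

\textbf{Case 2:} $f(t_0,y_1)=0$. The claim follows from Proposition \ref{prop:deg}.

\textbf{Case 3:} $f(t_0,y_0)=0<f(t_0,y_1)$. Proposition \ref{prop:deg} at $(t_0,y_0)$ and $U_y\ge0$ give $U\le C\rho^3$ on $B_{2\rho}(t_0,y_1)$. Lemma \ref{lem:tool}(b), applied to $2U/f(t_0,y_1)$, shows that $U=0$ on $B_\rho(t_0,y_1)$ for small $\rho$.

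Thus $u\in C^1(\cI)$ and $v_x\in C^1(\cC)$, and the gradient of $v_x$ vanishes on $\cM$. Given $(t_0,x_0)\in\cC$, choose $x_1\in(a(t_0),b(t_0))$. The identity $u(t,x)=u(t,x_1)+\int_{x_1}^xv_x(t,x')\,\ud x'$ shows that $u$ is $C^1$ near $(t_0,x_0)$. Finally $D=\cC\cup\cI$, and $v_x=0$ on $\cS$.
\end{proof}

\begin{theorem}\label{thm:T}
For every $x_0\in\cO$, we have $u_x(t,x)\to0$ and $u_t(t,x)\to-\Theta^+(T,x_0)$ as $(t,x)\to(T,x_0)$ in $D$.
\end{theorem}

\begin{proof}
The convex functions $u(t,\cdot)$ tend to zero as $t\to T$, so $u_x\to0$ locally uniformly. For small $\eta$, the rectangle $R=(T-\eta,T)\times(x_0-\eta,x_0+\eta)$ is therefore contained in $\cI$. There $\cP_au=-\Theta\ind_{\{u>0\}}\ge-\Theta^+$. By (L2), $u_t$ is square integrable near $(T,x_0)$.

Let $\hat u$ solve $\cP_a\hat u=-\Theta^+$ in $R$, with $\hat u=u$ on the lateral and terminal sides. Then $u\le\hat u$. By (L2), $\hat u_t$ is continuous up to the open terminal side, where it equals $-\Theta^+(T,\cdot)$. If $\Theta(T,x_0)>0$ and $\eta$ is small, then $R\subset\cC$ by Lemma \ref{lem:ab}. In that case $u=\hat u$ and we are done.

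Let $\Theta(T,x_0)\le0$, and consider $\phi_\eps=|u^\eps-u|/\eps$ for $t\le T-\eps$. As in \eqref{eq:absdq}, $\cP_a\phi_\eps\ge-L$ on $\{\phi_\eps>0\}$. Uniformly for $x$ near $x_0$,
\begin{equation}\label{eq:term}
\phi_\eps(T-\eps,x)\le\hat u(T-\eps,x)/\eps=\Theta^+(T,x)+o(1)\qquad\text{as }\eps\to0 .
\end{equation}
For a large constant $N$, the function $\phi_\eps-N$ is thus negative at time $T-\eps$. We extend it to later times by keeping it constant in $t$. Lemma \ref{lem:tool}(a) then bounds $\phi_\eps$, uniformly in $\eps$, on the closure of a smaller rectangle $R'$ of the same form as $R$.

Given $\delta>0$, let $\varphi=\delta+N_1(x-x_0)^2+N_2(T-t)$. Recall \eqref{eq:term} and $\Theta^+(T,x_0)=0$. We can choose $N_1$ so that, for all small $\eps$, $\varphi\ge\phi_\eps$ on the lateral sides of $R'$ and at time $T-\eps$. We then choose $N_2\ge0$ so that $\cP_a\varphi\le-L$. The maximum principle gives $\phi_\eps\le\varphi$, and hence $|u_t|\le\varphi$ on $R'$. Since $\delta$ is arbitrary, $u_t\to0$ at $(T,x_0)$.
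\end{proof}

\section{Differentiability of the boundaries $a$ and $b$}\label{sec:opt}

In this section Assumption \ref{ass:cone} holds. Its only role is to give the following lemma.

\begin{lemma}\label{lem:hopf}
We have $f>0$ at every front point.
\end{lemma}

\begin{proof}
Suppose that $f(t_0,y_0)=0$. By Assumption \ref{ass:cone} and $f_y\le0$, there is $K\ge0$ such that $f(t_0+s,y_0+Ks+\xi)\le0$ for small $s,\xi\ge0$. Hence $V(s,\xi)=U(t_0+s,y_0+Ks+\xi)$ is a non-negative supersolution of an equation with bounded coefficients on a small rectangle $[0,\delta)\times(0,\delta)$. Since $V(0,\delta/2)>0$, continuity and the strong maximum principle give $V>0$ on this rectangle for small $s$. Hopf's lemma yields $U_y(t_0,y_0)>0$. This is impossible at a minimum of $U$.
\end{proof}

Proposition \ref{prop:lip} therefore applies at every front point.

\begin{theorem}\label{thm:front}
Let $(t_0,y_0)$ be a front point and let $d$ be as in Proposition \ref{prop:lip}. The following statements hold near $(t_0,y_0)$.
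\begin{itemize}
\item[a)] The derivatives $U_{yy}$ and $U_{ty}$ extend continuously from $\{y>d(t)\}$ to $\{y\ge d(t)\}$. The function $d$ is of class $C^{1,1/2}$, and
\begin{equation}\label{eq:stefan}
U_{yy}(t,d(t)+)=2f(t,d(t)),\qquad\dot d(t)=-\frac{U_{ty}(t,d(t)+)}{2f(t,d(t))}.
\end{equation}
Moreover $U_y$ is Lipschitz, and $U_t$ is Lipschitz for the parabolic distance.
\item[b)] In case $a$, the function $U_t$ is Lipschitz. On $\{y\ge d(t)\}$, $U_{yy}$ is Lipschitz and $U_{ty}$ is Lipschitz for the parabolic distance.
\item[c)] Suppose that $t_0>0$ and that $f_t$ has limits $f_t^-$ and $f_t^+$ at $(t_0,y_0)$ from $\{t<t_0\}$ and from $\{t>t_0\}$, respectively. Then
\[
\lim_{\delta\downarrow0}\frac{\dot d(t_0-\delta)-\dot d(t_0)}{\sqrt\delta}=\sqrt{\frac2\pi}\;\frac{f_t^--f_t^+}{f(t_0,y_0)} .
\]
\item[d)] If $\beta$, $c$ and $f$ are $C^\infty$, then so is $d$.
\end{itemize}
\end{theorem}

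\begin{proof}
\textbf{Step 1: the equation for $\dot d$.} For small $\xi\ge0$ let $w(t,\xi)=U_t(t,d(t)+\xi)$. This function is continuous and $w(t,0)=0$. By \eqref{eq:derivs}, for $\xi>0$,
\begin{equation}\label{eq:flat}
w_t+\tfrac12w_{\xi\xi}+(\beta-\dot d)w_\xi+cw=f_t,
\end{equation}
where $\beta$, $c$ and $f_t$ are evaluated at $y=d(t)+\xi$. The coefficients and the right-hand side are bounded. By (L2), $w$ is in every $W^{1,2;p}$ up to $\xi=0$. Hence $w_\xi$ is H\"older continuous up to $\xi=0$, and $w$ is Lipschitz for the parabolic distance. So $U_{ty}$ is continuous up to the curve, and $U_t$ is Lipschitz for the parabolic distance.

On $\{U>0\}$ we have $U_{yy}=2(f-U_t-\beta U_y-cU)$. This is continuous up to the curve, where it equals $2f$. The continuous function $U_y$ has bounded gradient on both sides of a Lipschitz graph, so it is Lipschitz. For $\xi>0$,
\[
U_y(t_2,d(t_2)+\xi)-U_y(t_1,d(t_1)+\xi)=\int_{t_1}^{t_2}\big(U_{ty}+\dot d(t)U_{yy}\big)(t,d(t)+\xi)\,\ud t .
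\]
The left-hand side tends to zero as $\xi\to0$. This proves \eqref{eq:stefan} for a.e.\ $t$. Its right-hand sides are continuous, so $d\in C^1$ and \eqref{eq:stefan} holds for all $t$.

\smallskip
\textbf{Step 2: the exponent $1/2$.} Let $\zeta$ be a smooth cut-off with small support, equal to $1$ near $(t_0,0)$. Let $\tilde w$ be the odd extension in $\xi$ of $\zeta w$. Since $w(t,0)=0$, it belongs to every $W^{1,2;p}$. The function $G=\tilde w_t+\frac12\tilde w_{\xi\xi}$ is odd, bounded and compactly supported. For $\xi>0$ it equals
\begin{equation}\label{eq:G}
G=\zeta\big(f_t-(\beta-\dot d)w_\xi-cw\big)+\zeta_\xi w_\xi+(\zeta_t+\tfrac12\zeta_{\xi\xi})w .
\end{equation}
With $\Gamma_s(\xi)=(2\pi s)^{-1/2}\e^{-\xi^2/2s}$, Duhamel's formula reads
\begin{equation}\label{eq:duhamel}
\tilde w(t,\cdot)=-\int_0^\infty\Gamma_s*G(t+s,\cdot)\,\ud s .
\end{equation}
Let $k(s,\xi)=-\Gamma_s'(\xi)$ for $s>0$, and $k=0$ for $s\le0$. Since $G$ is odd,
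\[
\tilde w_\xi(t,0)=-2\int_0^\infty\!\!\int_0^\infty k(s,\xi)G(t+s,\xi)\,\ud\xi\,\ud s .
\]
Put $\Delta(s,\xi)=k(s+1,\xi)-k(s,\xi)$. Using $k(\delta s,\sqrt\delta\,\xi)=k(s,\xi)/\delta$, we obtain, for $0<\delta\le t$,
\begin{equation}\label{eq:half}
\tilde w_\xi(t-\delta,0)-\tilde w_\xi(t,0)=-2\sqrt\delta\int_{-1}^\infty\!\int_0^\infty\Delta(s,\xi)\,G(t+\delta s,\sqrt\delta\,\xi)\,\ud\xi\,\ud s .
\end{equation}
For $s>0$ we have $\int_0^\infty k\,\ud\xi=(2\pi s)^{-1/2}$ and $\int_0^\infty|k_s|\,\ud\xi=Cs^{-3/2}$. Hence $\Delta$ is integrable on $(-1,\infty)\times(0,\infty)$, and $w_\xi(\cdot,0)$ is $\frac12$-H\"older continuous near $t_0$. By \eqref{eq:stefan}, so is $\dot d$. This completes the proof of a).

The integral of $\Delta$ is $\sqrt{2/\pi}$ over $\{s<0\}$ and $-\sqrt{2/\pi}$ over $\{s>0\}$. By \eqref{eq:G}, $G-f_t$ has a limit at $(t_0,0)$ from $\{\xi>0\}$. Under the hypothesis of c), dominated convergence shows that the double integral in \eqref{eq:half}, at $t=t_0$, tends to $\sqrt{2/\pi}\,(f_t^--f_t^+)$. Since $t\mapsto f(t,d(t))$ is Lipschitz and positive, c) follows from \eqref{eq:stefan}.

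\smallskip
\textbf{Step 3: proof of b).} In case $a$ the function $f_y=-\sigma h_x$ is Lipschitz in time. Hence $f_t$ has a version that is Lipschitz in $y$, uniformly in $t$. By \eqref{eq:G}, $G(t,\cdot)$ is then $\gamma$-H\"older on $(0,\infty)$, uniformly in $t$, for some $\gamma>0$. Write
\[
G(t,\xi)=G(t,0+)\sign\xi+G_1(t,\xi),
\]
where $G_1(t,\cdot)$ is uniformly $\gamma$-H\"older on $\R$. We have
\[
|\Gamma_s''*G_1|\le Cs^{\gamma/2-1},\qquad\Gamma_s''*\sign=2\Gamma_s',\qquad\int_0^\infty|\Gamma_s'(\xi)|\,\ud s\le1 .
\]
The integral in \eqref{eq:duhamel} extends over a bounded range of $s$, so $\tilde w_{\xi\xi}$ is bounded. By \eqref{eq:flat}, $w_t$ is bounded too. Thus $w$ and $U_t$ are Lipschitz. Comparing $w_\xi$ with a difference quotient of step $|t-t'|^{1/2}$ shows that $|w_\xi(t,\xi)-w_\xi(t',\xi)|\le C|t-t'|^{1/2}$. Hence $U_{ty}$ is Lipschitz for the parabolic distance. Finally $U_{yy}=2(f-U_t-\beta U_y-cU)$ is Lipschitz on $\{y\ge d(t)\}$.

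\smallskip
\textbf{Step 4: proof of d).} Suppose that $\dot d\in C^{l/2}_{\ell oc}$ for a non-integer $l>0$. The coefficients and the right-hand side of \eqref{eq:flat} then lie in the parabolic H\"older class of order $l$. By the Schauder estimates, $w$ lies locally in the class of order $l+2$ up to $\xi=0$. So $w_\xi(\cdot,0)\in C^{(l+1)/2}_{\ell oc}$, and $\dot d\in C^{(l+1)/2}_{\ell oc}$ by \eqref{eq:stefan}. We start from $l=1/2$ and iterate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)--(iv)]
The change of variable $x\mapsto y$ and its inverse are locally $C^{2,1}$, and they are smooth if $\sigma$ is. Near a front point, the graph of $d$ is the image of the graph of $a$ or $b$. Hence Proposition \ref{prop:lip} and Theorem \ref{thm:front} show that $J_a$ and $J_b$ are open, and give the regularity of $a$ and $b$ in iii) and iv). Formulae \eqref{eq:jumpa} and \eqref{eq:jumpb} are \eqref{eq:stefan} in the variable $x$. The strict signs come from Lemma \ref{lem:hopf}.

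It remains to prove ii). In $\inter(\cS)$ we have $u=0$, and near the graph of $a$ all the claims follow from Theorem \ref{thm:front}(a) and (b). These two sets cover $\cS$, because $a$ is continuous on the open set $J_a$.

Now consider $\cC$. We claim that $v_{xx}$ is locally Lipschitz there, and that $v_{tx}$ is locally Lipschitz for the parabolic distance. In $\cC\cap\cI$ this holds because $U_t,U_y\in\cW(\{U>0\})$ in case $b$, so that $U_{ty}$ and $U_{yy}$ are continuous. In $\inter(\cM)$ both derivatives vanish. Near the graph of $b$ it is Theorem \ref{thm:front}(a). Finally, $v_{tx}=0$ on $\cM$ and $\cP_au=-\Theta$ on $\cC\cap\cI$, so
\begin{equation}\label{eq:ut}
u_t(t,x)=u_t(t,x\wedge b(t))=-(\cL u-ru+\Theta)(t,x\wedge b(t)),\qquad(t,x)\in\cC .
\end{equation}
The map $(t,x)\mapsto x\wedge b(t)$ is locally Lipschitz. Hence so is $u_t$ on $\cC$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:strict}]
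Theorem \ref{thm:main} applies by Remark \ref{rem:compare}. In the setting of \cite{BM}, the functions $\Theta$ and $h_x$ are non-increasing in time, and so are $u$ and $v_x$ \cite[Prop.\ 3.1]{BM}. Hence $a$ and $b$ are non-decreasing. Moreover $-u_t$ and $z_t$ are non-negative supersolutions on $\cC\cap\cI$, for $\cP_a$ and $\cP_b$ respectively.

The time sections of $\cC\cap\cI$ are non-empty intervals. So if one of these two functions vanishes at a point $(t_1,x_1)\in\cC\cap\cI$, then by (L1) it vanishes on $\cC\cap\cI\cap\{t\ge t_1\}$.

If this happens for $u_t$, then \eqref{eq:ut} gives $u_t=0$ on $[t_1,T)\times\cO$. Hence $u(t_1,\cdot)=0$, which contradicts Lemma \ref{lem:ab}. If it happens for $z_t$, then the locally Lipschitz function $v_x$ has zero time derivative a.e.\ on $[t_1,T)\times\cO$. Hence $v_x(t_1,\cdot)=0$ by Theorem \ref{thm:T}, and $t_1\notin J_b$.

Near each front point, therefore, $-w$ (in case $a$) or $w$ (in case $b$) is positive for $\xi>0$ and is a supersolution for the operator in \eqref{eq:flat}. Hopf's lemma gives $w_\xi(t,0)\ne0$, and so $\dot d\ne0$ by \eqref{eq:stefan}. Thus $\dot a>0$ and $\dot b>0$. The last claim follows from \eqref{eq:jumpa}.
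\end{proof}

\section{Sharpness of the main theorem}\label{sec:sharp}

Under Assumption \ref{ass:cone}, formulae \eqref{eq:jumpa} and \eqref{eq:jumpb} show that $v-g$ is not $C^2$ near any point of the graph of $a$, and that $v_{xx}$ is not $C^1$ near any point of the graph of $b$. The H\"older exponents are optimal as well.

\begin{proposition}\label{prop:sharp}
Let $\cO=(0,\infty)$, $\mu=0$, $\sigma(x)=x$, $r=0$, $g=0$ and $t_0\in(0,T)$, and let
\[
h(t,x)=\big(1+(t_0-t)^+\big)x^2-1 .
\]
Then $t_0\in J_a\cap J_b$, and none of the functions $\dot a$, $\dot b$ and $t\mapsto v_{tx}(t,a(t)+)$ is H\"older continuous at $t_0$ with an exponent larger than $1/2$.
\end{proposition}

\begin{proof}
All our assumptions and those of Proposition \ref{prop:value} hold. In the variable $y=\pm\log x$ both operators have constant coefficients. So Lemma \ref{lem:tool}(b) applies on all the cylinders $Q_\rho(t_0,y)$, with one fixed $\rho$ and one constant.

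For small $x$ we have $\cP_a(2u)\ge1$ on $\{u>0\}$, and $u\le\alpha_0x$. Hence $u(t_0,x)=0$ for small $x$. For any $N>1$, the region $x>N$ lies in $\cC$. There $\cP_b(z/N)\ge1$ on $\{z>0\}$, and $z/N\le\alpha_0/N$. Hence $z(t_0,x)=0$ for large $x$. So $t_0\in J_a\cap J_b$.

The jump $f_t^--f_t^+$ equals $a(t_0)^2$ in case $a$ and $-2b(t_0)$ in case $b$. By Theorem \ref{thm:front}(c), the increments of $\dot a$ and $\dot b$ over $[t_0-\delta,t_0]$ are asymptotic to non-zero multiples of $\sqrt\delta$. By \eqref{eq:jumpa}, the same is true of $v_{tx}(t,a(t)+)$.
\end{proof}

This example also satisfies the hypotheses of \cite{BM}. Their auxiliary diffusion is here a geometric Brownian motion, which has a smooth density. Their Assumption 3.2(ii) holds because $a\le1$ and $h_x\ge2x$. The other conditions are immediate.

\begin{remark}
Theorem \ref{thm:main}(iii) is false without Assumption \ref{ass:cone}. Take $\cO=\R$, $\mu=0$, $\sigma=1$, $r=0$, $g=0$ and $h(t,x)=t_0-t+(x^+)^2$, with $t_0\in(0,T)$. Proposition \ref{prop:value} applies, and Lemma \ref{lem:ab} gives $a(t)=-\infty$ for $t<t_0$. For $t\ge t_0$ and $x\le0$ let
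\[
\varphi(t,x)=\tfrac1{12}\Big(\big[((x+N)^+)^2-3(t-t_0)\big]^+\Big)^2 .
\]
Then $\cP_a\varphi=(t-t_0)\ind_{\{\varphi>0\}}\le t-t_0$, while $\cP_au\ge t-t_0$ on $\{u>0\}$. For large $N$ we have $\varphi\ge u$ at $x=0$. Since $u$ is bounded for $x\le0$, the maximum principle gives $u\le\varphi$. Hence $a(t_0)\ge-N$, so the stopping boundary jumps at $t_0$ and $J_a$ is not open. The value is nevertheless $C^1$, by Theorem \ref{thm:main}(i).
\end{remark}

\end{document}
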